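\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bw}{\boldsymbol{\omega}}

\begin{document}

\title{A Tight Converse on the Number of Virtual Queues in Lyapunov Formulations of Repeated Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A game manager observes random events and suggests actions to $N$ players, seeking the fairest equilibrium without knowing the event probabilities. For coarse correlated equilibrium, Neely solved this problem with $2N+\sum_i|\Omega_i||\A_i|$ virtual queues, where $\Omega_i$ and $\A_i$ are the event and action sets of player $i$. This paper determines how far that number can be reduced. It treats all time average formulations, with arbitrary auxiliary variables and objective, that are fixed in advance and whose optimal solutions are all good for every event distribution. For $N\ge3$ players with at least two actions each and max-min fairness, the worst case number of queues is exactly $2N-1+\sum_i|\Omega_i|(|\A_i|-1)$. For correlated equilibrium it is exactly $N-1+\sum_i|\Omega_i||\A_i|(|\A_i|-1)$. With utilities in $[0,1]$, allowing an error of $1/500$ in both fairness and incentives does not save a single queue. The proof applies the Borsuk--Ulam theorem to a game with exponentially many manager events. If the queues must describe the whole equilibrium set, bounds of the same order hold in a small two-player game, and information restricted correlated equilibrium needs exponentially many queues.
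\end{abstract}

\section{Introduction}

Suppose $N$ players repeat a game over slots $t\in\{0,1,2,\ldots\}$. On each slot, nature independently draws an event vector $\bw=(\omega_0,\omega_1,\ldots,\omega_N)$ from an unknown distribution $\pi$. Player $i$ sees $\omega_i\in\Omega_i$. A manager sees all of $\bw$ and suggests an action $\alpha_i\in\A_i$ to each player. The manager wants to maximize a concave fairness function $\phi(\overline u_1,\ldots,\overline u_N)$ of the time average utilities, while leaving no player with a reason to deviate.

Neely \cite{neely} treats this problem by Lyapunov optimization \cite{sno}. The equilibrium conditions are written as time average constraints, each constraint receives a \emph{virtual queue}, and the queue values are the weights in a max-weight decision. The queues are the entire state of the algorithm, and their number depends on how the problem is written. The conference version of \cite{neely} had a queue for each of the $|\A_i|^{|\Omega_i|}$ pure strategies of each player. The full version introduces auxiliary variables and needs only
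\begin{equation}\label{eq:old}
2N+\sum_{i=1}^N|\Omega_i||\A_i|
\end{equation}
queues for coarse correlated equilibrium (CCE).

One change of variables thus gave an exponential saving, and it is natural to ask whether another could save more. A designer might merge constraints in a nonlinear way, optimize a surrogate objective, or use a few queues to estimate well chosen statistics of $\pi$. The designer might also accept a small error.

\subsection{Contributions and related work}

Section \ref{sec:model} defines a class of \emph{formulations} that permits all of these changes. A formulation may depend on the game, but it is fixed in advance and must work for every $\pi$. Define
\begin{equation}\label{eq:d}
d=\begin{cases}
N+\sum_{i=1}^N|\Omega_i|(|\A_i|-1)&\text{for CCE,}\\[2pt]
\sum_{i=1}^N|\Omega_i||\A_i|(|\A_i|-1)&\text{for correlated equilibrium (CE).}
\end{cases}
\end{equation}
Assume $N\ge3$ and $|\A_i|\ge2$ for all $i$. Theorems \ref{thm:upper} and \ref{thm:lower} show that, in the worst case over utilities in $[0,1]$ and manager event sets $\Omega_0$, the smallest number of queues is
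\begin{itemize}
\item exactly $d$ when $\phi$ is the average utility;
\item exactly $d+N-1$ when $\phi$ is the minimum utility.
\end{itemize}
These values are the same for every error tolerance $\epsilon\in[0,1/500]$. Further, $d+N$ queues suffice for every $\phi$. Hence $\sum_i|\Omega_i|$ of the queues in \eqref{eq:old} can always be removed, and no general method in this class can remove more than one additional queue. The extra complexity that \cite{neely} anticipates for CE is also unavoidable.

Theorem \ref{thm:small} concerns queues that must describe the whole equilibrium set. It gives bounds of order $d$ in a small explicit game. It also shows that no exponential-to-polynomial reduction of this kind exists for the information restricted CE of \cite{neely}.

No earlier lower bound on the number of queues for this problem is known to the author. The insensitivity to error differs from the behavior of other complexity measures. At constant error, static games have CCEs of polylogarithmic support \cite{bbp}, and correlated equilibria of Bayesian games can be learned in a number of rounds that is polylogarithmic in the number of actions \cite{pr}.

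The closest techniques come from two other areas. Hurwicz \cite{hurwicz} and Mount and Reiter \cite{mr} bound the dimension of the message space of an allocation mechanism by topological arguments. Ramaswamy and Agarwal \cite{ra} and Finocchiaro, Frongillo and Waggoner \cite{ffw} bound the dimension of a consistent convex surrogate loss. They use the fact that a minimizer in $\R^m$ remains optimal on a flat of distributions with codimension at most $m$. The last step of Lemma \ref{lem:anti} below is a form of this observation. Their bounds require exact consistency, and the dimension can drop exponentially when consistency is required only for low-noise distributions \cite{nueve}. The use of the Borsuk--Ulam theorem for approximate dimension bounds follows the theory of nonlinear widths \cite{dhm}. The main new step here is a game with a sphere of event distributions, of exactly the right dimension, on which opposite points have no good policy in common.

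\section{Games and formulations}\label{sec:model}

\subsection{Equilibrium}

All event and action sets are finite and nonempty. Write $\Omega=\Omega_0\times\cdots\times\Omega_N$, $\A_i=\{0,\ldots,|\A_i|-1\}$, and $\A=\A_1\times\cdots\times\A_N$. Player $i$ has utility $\hat u_i(\ba,\bw)\in[0,1]$. The function $\phi$ is continuous and concave on $[0,1]^N$.

A \emph{policy} is a conditional distribution $Pr[\ba|\bw]$. Together with $\pi$ it determines $\overline u_i=\E[\hat u_i(\ba,\bw)]$. A \emph{deviation} of player $i$ is a function $r$ that selects an action $\beta\in\A_i$. For CCE it has the form $\beta=r(\omega_i)$, and for CE it has the form $\beta=r(\omega_i,\alpha_i)$. Its gain is
\[
R_{i,r}(\ba,\bw)=\hat u_i((\beta,\ba_{\overline i}),\bw)-\hat u_i(\ba,\bw),
\]
where $\ba_{\overline i}$ lists the actions of the other players. A policy is an \emph{equilibrium} if $\E[R_{i,r}]\le0$ for all $i$ and $r$. This agrees with the definitions in \cite{neely} by Lemmas 4 and 5 there, and equilibria exist by Lemma 3 there. Let $\phi^*(\pi)$ be the largest fairness of an equilibrium. A policy is \emph{$\epsilon$-optimal for $\pi$} if
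\[
\phi(\overline u_1,\ldots,\overline u_N)\ge\phi^*(\pi)-\epsilon
\qquad\text{and}\qquad
\E[R_{i,r}]\le\epsilon\quad\forall i,r.
\]

\subsection{Formulations}

A \emph{formulation with $m$ queues} has two parts.
\begin{itemize}
\item For each $\bw\in\Omega$, there is a nonempty compact set $D(\bw)$ of \emph{options} $(\rho,g,y)$. Here $\rho$ is a lottery over $\A$, $g\in\R$ is a reward, and $y\in\R^m$ is a vector of queue increments.
\item There is a cone $C\subseteq\R^m$ that is a product of $m$ factors, each equal to $(-\infty,0]$ or $\{0\}$.
\end{itemize}
Both parts may depend in any way on the game, on $\phi$, and on $\epsilon$. Neither depends on $\pi$.

A \emph{rule} draws a random option from $D(\bw)$ as a function of $\bw$. It induces a policy by drawing $\ba$ from $\rho$. A rule is \emph{feasible} for $\pi$ if $\E[y]\in C$, and \emph{optimal} if it maximizes $\E[g]$ among feasible rules. The formulation is \emph{$\epsilon$-correct} if, for every $\pi$, a feasible rule exists and every optimal rule induces an $\epsilon$-optimal policy.

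The drift-plus-penalty algorithm for a formulation keeps a queue vector $Q(t)\in\R^m$ and chooses an option that maximizes $Vg-Q(t)\cdot y$, where $V>0$ is a parameter. It meets the constraints in time average and comes within $O(1/V)$ of the optimal reward \cite{sno}. This guarantee does not distinguish between optimal rules, which is why correctness is required of all of them. The algorithm of \cite{neely} comes from a $0$-correct formulation with \eqref{eq:old} queues.

\subsection{A simple example}

The reward need not resemble $\phi$, and the constraints need not resemble equilibrium constraints. Take any statistic $f:\Omega\to\R^m$ and any family of lotteries $\rho(\lambda,\bw)$ that is continuous in $\lambda\in\R^m$. Let $C=\{0\}$ and use the options
\[
\big(\rho(\lambda,\bw),\ -\|\lambda\|^2,\ \lambda-f(\bw)\big),
\]
with $\lambda$ in a closed ball containing $f(\Omega)$. By strict convexity, an optimal rule has $\lambda=\E[f(\bw)]$ almost surely. So every scheme that tracks $m$ moments of $\pi$ and maps them continuously to a policy is a formulation with $m$ queues. In particular, a game without random events needs no queues at all. A converse therefore cannot be proved by counting the equilibrium constraints.

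\section{A formulation with fewer queues}

The CE constraints below are the usual obedience constraints \cite{bm}. The CCE constraints are those of \cite{neely}, with utilities measured relative to action $0$.

\begin{thm}\label{thm:upper}
For every game, every $\phi$, and either notion of equilibrium, there is a $0$-correct formulation with $d+N$ queues. If $\phi=\min_i\overline u_i$, then $d+N-1$ queues suffice. If $\phi$ is linear, then $d$ suffice.
\end{thm}

\begin{proof}
An option is specified by a pure suggestion $\ba$ and the auxiliary variables introduced below. For CE, impose the $d$ constraints
\[
\E\big[\big(\hat u_i((\beta,\ba_{\overline i}),\bw)-\hat u_i(\ba,\bw)\big)1\{\omega_i=v,\alpha_i=a\}\big]\le0
\]
for all $i$, all $v\in\Omega_i$, and all distinct $a,\beta\in\A_i$. These hold if and only if the policy is a CE.

For CCE, put $\Delta_i(\beta)=\hat u_i((\beta,\ba_{\overline i}),\bw)-\hat u_i((0,\ba_{\overline i}),\bw)$. Introduce variables $\theta_i\in[0,1]$ and impose the $d$ constraints
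\begin{align}
\E[\theta_i-\Delta_i(\alpha_i)]&\le0&&\forall i,\label{eq:c1}\\
\E[(\Delta_i(\beta)-\theta_i)1\{\omega_i=v\}]&\le0&&\forall i,\ v\in\Omega_i,\ \beta\ne0.\label{eq:c2}
\end{align}
Inequality \eqref{eq:c2} holds automatically for $\beta=0$. Summing it over $v$ with $\beta=r(v)$ and adding \eqref{eq:c1} gives $\E[R_{i,r}]\le0$. Conversely, a CCE satisfies \eqref{eq:c1}--\eqref{eq:c2} with $\theta_i=\max_\beta\E[\Delta_i(\beta)|\omega_i]\in[0,1]$.

It remains to choose the reward. If $\phi$ is linear, take $g=\phi(\hat u_1,\ldots,\hat u_N)$. If $\phi$ is the minimum, take $g=\hat u_1-\gamma$ with $\gamma\in[0,1]$, and add the $N-1$ constraints $\E[g-\hat u_i]\le0$ for $i\ge2$. In general, take $g=\phi(\gamma_1,\ldots,\gamma_N)$ with $\gamma_i\in[0,1]$, and add the $N$ constraints $\E[\gamma_i-\hat u_i]=0$, as in \cite{neely}. In each case a feasible rule has $\E[g]\le\phi(\overline u_1,\ldots,\overline u_N)$, and constant values of the $\gamma$ variables attain equality. Hence every optimal rule induces an equilibrium with fairness $\phi^*(\pi)$.
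\end{proof}

On each slot, at most $|\A_i|+1$ increments per player are nonzero, and each has magnitude at most $2$. The drift constant is therefore $O(\sum_i|\A_i|)$, as in \cite{neely}.

\section{The converse}

Call a concave $\phi$ \emph{balanced} if it is symmetric in its arguments and $\phi(u,\ldots,u)=u$. Examples are the minimum, the average, and the geometric mean, which is the normalized form of proportional fairness. By symmetry and concavity, a balanced $\phi$ is at most the average of its arguments.

\begin{thm}\label{thm:lower}
Fix $N\ge3$, sets $\Omega_1,\ldots,\Omega_N$, sets $\A_1,\ldots,\A_N$ with $|\A_i|\ge2$, and either notion of equilibrium. Let $\epsilon=1/500$. There are a finite set $\Omega_0$ and utilities in $[0,1]$ such that:

(a) If $\phi=\min_i\overline u_i$, every $\epsilon$-correct formulation has at least $d+N-1$ queues.

(b) If $\phi$ is any balanced function, every $\epsilon$-correct formulation has at least $d$ queues.
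\end{thm}

The proof takes the next four subsections. Let $S^{n-1}$ denote the unit sphere in $\R^n$.

\subsection{Opposite distributions share an optimal rule}

\begin{lem}\label{lem:anti}
Consider a formulation with $m<n$ queues that has a feasible rule for every $\pi$. Let $x\mapsto\pi_x$ be a continuous map from $S^{n-1}$ to distributions on $\Omega$. Then, for some $x$, one rule is optimal for both $\pi_x$ and $\pi_{-x}$.
\end{lem}

\begin{proof}
Represent a rule by its conditional means $z=(g_{\bw},y_{\bw})_{\bw\in\Omega}$. The possible vectors $z$ form a compact convex set that does not depend on $\pi$. Let $W(\pi)$ be the optimal reward, and let $\mathrm{Opt}(\pi)$ be the nonempty convex set of optimal $z$.

The function $W$ is bounded and concave. To see concavity, let $\pi=t\pi'+(1-t)\pi''$, and take optimal vectors for $\pi'$ and $\pi''$. At each $\bw$ with $\pi[\bw]>0$, average them with weights proportional to $t\pi'[\bw]$ and $(1-t)\pi''[\bw]$. The result is feasible for $\pi$ and has reward $tW(\pi')+(1-t)W(\pi'')$.

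Next, $\mathrm{Opt}$ has a closed graph. Suppose $\pi_j\to\pi$, $z_j\to z$, and $z_j\in\mathrm{Opt}(\pi_j)$. Then $z$ is feasible for $\pi$ with reward $\lim_jW(\pi_j)$. Since $\Omega$ is finite, one can write $\pi_j=t_j\pi+(1-t_j)\pi_j'$ with distributions $\pi_j'$ and $t_j\to1$. Concavity and boundedness give $\lim_jW(\pi_j)\ge W(\pi)$, so $z\in\mathrm{Opt}(\pi)$.

Put $\overline\pi_x=(\pi_x+\pi_{-x})/2$ and define
\[
\Gamma(x)=\Big\{\sum_{\bw}(\pi_x[\bw]-\pi_{-x}[\bw])\,y_{\bw}\ :\ z\in\mathrm{Opt}(\overline\pi_x)\Big\}\subseteq\R^m.
\]
These sets are nonempty and convex, the graph of $\Gamma$ is compact, and $\Gamma(-x)=-\Gamma(x)$. The set-valued Borsuk--Ulam theorem (Appendix A) gives an $x$ with $0\in\Gamma(x)$.

The corresponding $z$ has the same mean increment under $\pi_x$, $\pi_{-x}$, and $\overline\pi_x$. It is therefore feasible for all three. Its rewards under $\pi_x$ and $\pi_{-x}$ are at most $W(\pi_x)$ and $W(\pi_{-x})$. Their sum is $2W(\overline\pi_x)\ge W(\pi_x)+W(\pi_{-x})$. So $z$ is optimal for both.
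\end{proof}

\subsection{A sphere of sign patterns}

The next construction is the reason that the error tolerance does not shrink with the size of the game.

Consider $G$ \emph{groups}. Group $k$ has a finite nonempty set $B_k$ of \emph{blocks} and a finite nonempty set $L_k$ of \emph{labels}. A \emph{pattern} $p$ specifies, for every group $k$, a block $b_k\in B_k$ and a sign vector $\sigma_k:L_k\to\{-1,1\}$. The pattern $-p$ has the same blocks and the opposite signs. A \emph{test} is a pair $T=(k,r)$ with $r:B_k\to L_k$. Its value on $p$ is
\[
T(p)=\sigma_k(r(b_k)).
\]
In each group, fix one \emph{reference test} $(k,r_k)$.

\begin{lem}\label{lem:sphere}
Let $H$ be a nonempty set of groups, and suppose
\[
n=G-|H|+\sum_{k=1}^G|B_k|(|L_k|-1)
\]
is positive. There are distributions $\mu_x$ on patterns, continuous in $x\in S^{n-1}$, such that for every $x$:

(i) $\mu_{-x}(p)=\mu_x(-p)$ for all $p$.

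(ii) Some test equals $1$ with $\mu_x$-probability one.

(iii) The reference tests of the groups in $H$ agree with $\mu_x$-probability one.
\end{lem}

\begin{proof}
Identify $\R^n$ with the space of arrays $x=(c_k,w_{k,b}(\ell))$, indexed by $k$, $b\in B_k$, and $\ell\in L_k$, such that $c_k=0$ for $k\in H$ and $w_{k,b}(r_k(b))=0$ for all $k,b$. Give the test $T=(k,r)$ the \emph{score}
\[
x(T)=c_k+\sum_{b\in B_k}w_{k,b}(r(b)).
\]
Let $\mathrm{lo}_k$ and $\mathrm{hi}_k$ be the smallest and largest scores in group $k$. Let $\mathrm{lo}$ and $\mathrm{hi}$ be the smallest and largest scores overall, and put $J=\mathrm{hi}-\mathrm{lo}$.

If $J=0$, then all scores are zero, because the reference tests in $H$ have score zero. The reference tests then give $c_k=0$ for all $k$, and changing one label at a time gives $w=0$. Hence $J>0$ on the sphere.

Define a distribution $\nu_k$ on the pairs $(b,\sigma)$ of group $k$ by
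\[
J\,\nu_k(b,\sigma)=\begin{cases}
(\mathrm{lo}_k-\mathrm{lo})/|B_k|&\text{if }\sigma\equiv1,\\
(\mathrm{hi}-\mathrm{hi}_k)/|B_k|&\text{if }\sigma\equiv-1,\\
\Big[\min\limits_{\sigma(\ell)=1}w_{k,b}(\ell)-\max\limits_{\sigma(\ell)=-1}w_{k,b}(\ell)\Big]_+&\text{otherwise,}
\end{cases}
\]
where $[a]_+=\max[a,0]$. For fixed $b$, the nonzero values in the third line are the gaps between consecutive distinct values of $w_{k,b}$. They sum to $\max w_{k,b}-\min w_{k,b}$. Summing over $b$ gives $\mathrm{hi}_k-\mathrm{lo}_k$, so $\nu_k$ has total mass one. The gaps whose sign vector has $\sigma(\ell)=1$ are those below $w_{k,b}(\ell)$, and they sum to $w_{k,b}(\ell)-\min w_{k,b}$. Thus every test $T$ of group $k$ satisfies
\begin{equation}\label{eq:score}
\nu_k[T=1]=\frac{x(T)-\mathrm{lo}}{J}.
\end{equation}
The formula for $\nu_k$ is continuous in $x$. It is unchanged when $x$ and $\sigma$ are both negated.

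By \eqref{eq:score}, the reference tests in $H$ all have the same distribution. Draw one sign from this distribution. Given that sign, draw the groups independently: group $k\in H$ from $\nu_k$ conditioned on its reference test having that sign, and group $k\notin H$ from $\nu_k$. Let $\mu_x$ be the resulting distribution. It has marginals $\nu_k$ and satisfies (i) and (iii). By \eqref{eq:score}, a test of largest score satisfies (ii).

For continuity, fix a pattern whose reference tests in $H$ agree, and let $\zeta$ be the probability of drawing their common sign. If $\zeta>0$, the pattern has probability $\zeta^{1-|H|}\prod_k\nu_k(b_k,\sigma_k)$, which is continuous in $x$. This probability is at most $\zeta$, so continuity also holds where $\zeta=0$.
\end{proof}

\subsection{The game}

Choose the groups as follows. Each pattern will determine, for every player $i$, an event $v_i$, an action $a_i$, and a sign $\tau_i$.
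\begin{itemize}
\item \emph{CCE.} There are $2N$ groups. Group $i\le N$ has $B_i=\Omega_i$ and $L_i=\A_i$, with any reference test. Put $v_i=b_i$ and $a_i=0$. Group $N+i$ has one block and one label, and its sign is $\tau_i$.
\item \emph{CE.} There are $N$ groups, with $B_i=\Omega_i\times\A_i$ and $L_i=\A_i$. Write $b_i=(v_i,a_i)$. The reference test is $r_i(v,a)=a$, and its value is $\tau_i=\sigma_i(a_i)$.
\end{itemize}
In both cases, the tests of group $i\le N$ are exactly the deviations of player $i$.

For part (a) of the theorem, let $H$ contain a single group, so that $n=d+N-1$. For part (b), let $H$ consist of the $N$ groups whose reference tests are $\tau_1,\ldots,\tau_N$. Then $n=d$, and $\tau_1=\cdots=\tau_N$ almost surely under each $\mu_x$.

A pattern defines two action vectors, $\ba^+$ with entries $a_i$ and $\ba^-$ with entries $a_i+1$ modulo $|\A_i|$. They differ in every entry. It also defines the following perturbations for $\beta\in\A_i$:
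\[
\begin{array}{c|c|c}
&e_i^+(\beta;p)&e_i^-(\beta;p)\\\hline
\text{CCE}&2\sigma_i(\beta)1\{\beta\ne0\}-\tau_i&\tau_i-2\sigma_i(0)1\{\beta=0\}\\
\text{CE}&2\sigma_i(\beta)-\tau_i&3\tau_i
\end{array}
\]
They have magnitude at most $3$. They are \emph{odd}, meaning that they change sign when $p$ is replaced by $-p$.

Let $\Omega_0$ be the set of pairs $(p,O)$, where $p$ is a pattern and $O$ is a nonempty subset of $\{+,-\}$. In the event $\omega_0=(p,O)$, call $\ba^s$ \emph{open} if $s\in O$. Put
\[
\eta=1/60,\qquad\kappa=1-3\eta,
\]
and define
\begin{equation}\label{eq:game}
\hat u_i(\ba,\bw)=\begin{cases}
\kappa+\eta\,e_i^s(\alpha_i;p)&\text{if }\ba_{\overline i}=\ba^s_{\overline i}\text{ for some }s\in O,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
There is at most one such $s$. All utilities lie in $\{0\}\cup[9/10,1]$.

If $\ba$ is not open, at most one player has positive utility. Indeed, suppose $\ba_{\overline i}=\ba^s_{\overline i}$ and $\ba_{\overline j}=\ba^{s'}_{\overline j}$ with $i\ne j$ and $s,s'\in O$. The action of a third player forces $s=s'$, and then $\ba=\ba^s$. Writing $U=\frac1N\sum_i\hat u_i$, it follows that
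\begin{equation}\label{eq:stray}
U\ge9/10\ \text{ if $\ba$ is open},\qquad U\le1/3\ \text{ otherwise.}
\end{equation}

Finally, define $\pi_x$. Draw $p$ from $\mu_x$ and draw an independent uniform sign $s$. With probability $1/2$ set $\omega_0=(sp,\{s\})$, called a \emph{forced} event. Otherwise set $\omega_0=(sp,\{+,-\})$, called a \emph{free} event. In both cases set $\omega_i=v_i$ for $i\ge1$. Call $sp$ the \emph{displayed} pattern. The map $x\mapsto\pi_x$ is continuous, and it has two further properties:
\begin{itemize}
\item Every odd function of the displayed pattern has mean zero under $\pi_x$.
\item Each free event has the same probability under $\pi_x$ and $\pi_{-x}$.
\end{itemize}
The idea is that forced events push the incentives in opposite directions under $\pi_x$ and $\pi_{-x}$. The manager can use the free events to cancel either push, but one policy cannot cancel both.

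\subsection{Performance analysis}

\begin{lem}\label{lem:value}
For every $x$, there is an equilibrium for $\pi_x$ with $\overline u_i=\kappa$ for all $i$.
\end{lem}

\begin{proof}
Let $T$ be a test that equals $1$ almost surely under $\mu_x$. Then $T(sp)=s$, so a policy can recover $s$ from the displayed pattern. Suggest $\ba^t$, where $t=s$ in forced events and $t=-s$ in free events. This vector is open, and $p,s,t$ are independent.

The event $\omega_i$ and the suggestion $\ba^t$ are functions of $(p,t)$. Hence so is the action $\beta$ of player $i$, whether she obeys or uses a deviation. By \eqref{eq:game}, her utility is $\kappa+s\eta\,e_i^t(\beta;p)$, which has mean $\kappa$.
\end{proof}

\begin{lem}\label{lem:conflict}
In either part of Theorem \ref{thm:lower}, and for every $x$, no policy is $\epsilon$-optimal for both $\pi_x$ and $\pi_{-x}$.
\end{lem}

\begin{proof}
Suppose $P$ is such a policy.

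\emph{Step 1: A cost for each test.} Define the shortfall $S_i=\kappa-\hat u_i$ in part (a), and $S_i=\kappa-U$ in part (b). Lemma \ref{lem:value} gives $\phi^*(\pi_{\pm x})\ge\kappa$. So under $P$ and either distribution,
\begin{equation}\label{eq:good}
\E[S_i]\le\epsilon,\qquad\E[U]\ge\kappa-\epsilon.
\end{equation}
Assign to each test $T$ the cost $F_T(\ba,\bw)$ in the table below. The last two columns give $F_T/\eta$ at an open vector, where $\beta=r(b_i)$ and all signs are those of the displayed pattern. In part (b) the $\tau_i$ agree, so all players have equal utility at an open vector and the same entries apply.
\[
\begin{array}{l|c|c|c}
\text{test}&F_T&\text{at }\ba^+&\text{at }\ba^-\\\hline
\text{CCE, }(i,r),\ i\le N&R_{i,r}&2\sigma_i(\beta)1\{\beta\ne0\}&-2\sigma_i(0)1\{\beta=0\}\\
\text{CCE, group }N+i&S_i&\tau_i&-\tau_i\\
\text{CE, }(i,r)&R_{i,r}+S_i&2\sigma_i(\beta)-3\tau_i&-3\tau_i
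\end{array}
\]
In every row, the entry at $\ba^+$ minus the entry at $\ba^-$ is twice the value of the test. Thus, at an open vector $\ba^t$ with displayed pattern $p'$,
\begin{equation}\label{eq:cost}
F_T=\eta\,t\,T(p')+(\text{an odd function of }p'\text{ alone}),\qquad F_T\le5\eta.
\end{equation}
At every action vector one has $S_i\ge-3\eta$. Also $R_{i,r}\ge-6\eta$, because the case that applies in \eqref{eq:game} does not depend on $\alpha_i$. So $F_T\ge-9\eta$ everywhere. Finally, $\E[F_T]\le2\epsilon$ under $P$ and either distribution.

\emph{Step 2: The policy is almost always open.} Let $q$ be the probability that $P$ suggests a vector that is not open, under $\overline\pi_x=(\pi_x+\pi_{-x})/2$. Form a policy $P'$ by replacing each such suggestion with a fixed open vector of the current event.

At an open vector $\ba^t$, the utility of player $i$ is $\kappa-\eta t\tau_i$ for CCE and $\kappa+2\eta\tau_i-\eta t\tau_i$ for CE. The term $2\eta\tau_i$ is odd and has mean zero. The contributions of forced events to $\E[t\tau_i]$ are opposite under $\pi_x$ and $\pi_{-x}$. Free events contribute at most $1/2$ in magnitude. Hence $\E[U]\le\kappa+\eta/2$ under $P'$ and $\overline\pi_x$.

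By \eqref{eq:stray}, each replacement raises $U$ by at least $17/30$. Comparing with \eqref{eq:good} gives
\begin{equation}\label{eq:q}
q\le\frac{30}{17}\Big(\frac\eta2+\epsilon\Big)=\frac{31}{1700}.
\end{equation}

\emph{Step 3: Two tests conflict.} By Lemma \ref{lem:sphere}, choose tests $T$ and $T'$ that equal $1$ almost surely under $\mu_x$ and $\mu_{-x}$, respectively. By property (i), $T'=-1$ under $\mu_x$ and $T=-1$ under $\mu_{-x}$. So $T+T'=0$ on every displayed pattern that occurs.

Use \eqref{eq:cost} to compute $\E_{\pi_x}[F_T]+\E_{\pi_{-x}}[F_{T'}]$ under $P'$. The odd terms have mean zero. The free events have the same joint distribution of $(p',t)$ in both expectations, so their contributions cancel. In a forced event under $\pi_x$, one has $tT(p')=sT(sp)=1$, and the same holds for $T'$ under $\pi_{-x}$. The sum is therefore $\eta/2+\eta/2=\eta$.

Undoing a replacement lowers a cost by at most $14\eta$. The replacement probabilities under $\pi_x$ and $\pi_{-x}$ add up to $2q$. Returning to $P$ and using \eqref{eq:q},
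\[
4\epsilon\ \ge\ \E_{\pi_x}[F_T]+\E_{\pi_{-x}}[F_{T'}]\ \ge\ \eta(1-28q)\ \ge\ \frac{832}{102000}\ >\ 0.008.
\]
This contradicts $\epsilon=1/500$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose an $\epsilon$-correct formulation has fewer than $n$ queues. By Lemma \ref{lem:anti}, some rule is optimal for both $\pi_x$ and $\pi_{-x}$. Its policy is $\epsilon$-optimal for both, which contradicts Lemma \ref{lem:conflict}. Recall that $n=d+N-1$ in part (a) and $n=d$ in part (b).
\end{proof}

\subsection{Discussion}

Lemma \ref{lem:conflict} also applies outside Lyapunov optimization. Suppose a method summarizes $\pi$ by a vector in $\R^m$ that depends continuously on $\pi$, and then selects a policy by an arbitrary function of that vector. If $m<n$, the ordinary Borsuk--Ulam theorem gives an $x$ for which $\pi_x$ and $\pi_{-x}$ have the same summary. The method fails to be $\epsilon$-optimal for one of them.

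When only the manager observes events, so that $|\Omega_i|=1$ for $i\ge1$, the bound in part (a) for CCE is $N-1+\sum_i|\A_i|$. The simplified algorithm in \cite[Section V]{neely} is within one queue of this bound.

\section{Small games and information restricted equilibrium}

The game of Theorem \ref{thm:lower} has an exponentially large set $\Omega_0$. This section shows that a small game suffices if the constraints must describe the equilibrium set, as those of \cite{neely} and Theorem \ref{thm:upper} do.

It also treats the \emph{information restricted correlated equilibrium} (IR-CE) of \cite{neely}. There the manager does not see $\bw$, and suggests to each player a whole pure strategy $s_i:\Omega_i\to\A_i$. A deviation maps the suggested strategy to another strategy. A distribution on strategy vectors is an IR-CE if no deviation has positive expected gain.

\subsection{Descriptions of the equilibrium set}

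Let $Z$ be the set of \emph{outcomes}. For CCE and CE, take $Z=\Omega\times\A$, so that a distribution on $Z$ specifies both $\pi$ and a policy. For IR-CE, let $Z$ be the set of pure strategy vectors, and let $\pi$ be uniform and known.

A \emph{description with $m$ queues} consists of a cone $C\subseteq\R^m$ as before and a nonempty compact convex set $Y(z)\subseteq\R^m$ for each $z\in Z$. The set $Y(z)$ contains the increments that the auxiliary variables can produce at outcome $z$. A distribution $P$ on $Z$ is \emph{accepted} if $\sum_zP(z)y_z\in C$ for some choice of $y_z\in Y(z)$. The description is \emph{$\epsilon$-accurate} if it accepts every equilibrium, and no deviation gains more than $\epsilon$ under an accepted distribution.

Let $h$ be a power of two and let $M$ be an $h\times h$ matrix with entries $\pm1$ and orthogonal columns. Two players each have the $A=2h$ actions $(j,\xi)\in\{1,\ldots,h\}\times\{-1,1\}$. Their utilities are
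\[
\hat u_1=\tfrac12(1+\xi_1\xi_2M_{j_1j_2}),\qquad\hat u_2=1-\hat u_1.
\]
Let $|\Omega_1|=K$ and $|\Omega_0|=|\Omega_2|=1$.

\begin{thm}\label{thm:small}
Let $0\le\epsilon<1/2$. In this game, every $\epsilon$-accurate description has at least $(1-4\epsilon^2)n-1$ queues, where
\[
n=KA/2\ \text{ for CCE},\qquad n=KA^2/4\ \text{ for CE},\qquad n=A^{K+1}/4\ \text{ for IR-CE}.
\]
\end{thm}

The proof uses duality to reduce the claim to a standard fact: an orthonormal system cannot be approximated by a subspace of much smaller dimension.

\begin{proof}
Divide the outcomes into \emph{cells} that a deviating player 1 can recognize. For CCE the cell is $\omega_1$. For CE it is $(\omega_1,j_1)$. For IR-CE it is the pair $\{s_1,-s_1\}$, where $-s_1$ reverses the sign of every action of $s_1$. The numbers of cells are $K$, $Kh$, and $A^K/2$. So there are $n$ pairs $k=(c,j)$ consisting of a cell $c$ and an index $j\in\{1,\ldots,h\}$.

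Each map $r$ from cells to actions defines a deviation of player 1. Let $F_r(z)$ be its gain at outcome $z$, averaged over $\omega_1$ in the IR-CE case. For $k=(c,j)$, put
\[
\chi_k(r)=\xi M_{j'j},\qquad\text{where }r(c)=(j',\xi).
\]
Take inner products and norms of functions of $r$ with respect to the uniform distribution on $r$. The $n$ functions $\chi_k$ are orthonormal. Those of different cells are independent with mean zero, and those of one cell come from orthogonal columns of $M$.

For $k=(c,j)$, define two distributions $P_k^\pm$ on cell $c$. Player 2 plays $(j,\pm1)$. Player 1 is given a fixed action or strategy consistent with $c$, multiplied by a uniform sign. Obeying earns her $1/2$, so
\begin{equation}\label{eq:pm}
\E_{P_k^\pm}[F_r]=\pm\chi_k(r)/2.
\end{equation}
Under $(P_k^++P_k^-)/2$, the two players have independent uniform signs, and each earns $1/2$ whatever she does. This distribution is an equilibrium and is accepted.

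Let $\Lambda=\{\lambda:\lambda\cdot y\le0\ \forall y\in C\}$ and $\psi_z(\lambda)=\min_{y\in Y(z)}\lambda\cdot y$. Each $\psi_z$ is continuous, concave, and positively homogeneous. If $P$ is accepted, then $\E_P[\psi_z(\lambda)]\le0$ for all $\lambda\in\Lambda$. Otherwise, separating the compact convex set $\sum_zP(z)Y(z)$ from $C$ shows that this expectation is unbounded above on $\Lambda$. Therefore, for every $r$,
\[
\sup_P\ \inf_{\lambda\in\Lambda}\ \E_P[F_r(z)-\psi_z(\lambda)]\le\epsilon.
\]
The minimax theorem \cite{sion} permits exchanging the supremum and infimum of a continuous concave-convex function on a product of convex sets, one of which is compact. So for any $\delta>\epsilon$ there are vectors $\lambda_r\in\Lambda$ with
\begin{equation}\label{eq:dual}
\psi_z(\lambda_r)\ge F_r(z)-\delta\qquad\forall z,r.
\end{equation}

Let $\mathcal U$ be the span of the constant function and the $m$ coordinates of $r\mapsto\lambda_r$. Let $\Pi$ be the orthogonal projection onto $\mathcal U$. Fix $k$, put $f=\chi_k-\Pi\chi_k$, and suppose $f\ne0$. Normalize the positive and negative parts of $f$ to probability vectors $w$ and $w'$. Since $f$ is orthogonal to $\mathcal U$, the two parts have equal mass, and $\sum_rw_r\lambda_r=\sum_rw'_r\lambda_r$. Call this common point $\lambda$; it lies in $\Lambda$.

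Apply concavity and \eqref{eq:dual} with weights $w$ under $P_k^+$ and with weights $w'$ under $P_k^-$. By \eqref{eq:pm},
\[
0\ge\E_{P_k^+}[\psi_z(\lambda)]+\E_{P_k^-}[\psi_z(\lambda)]
\ge\frac12\sum_r(w_r-w_r')\chi_k(r)-2\delta
=\frac{\langle f,\chi_k\rangle}{\|f\|_1}-2\delta.
\]
Since $\langle f,\chi_k\rangle=\|f\|_2^2$ and $\|f\|_1\le\|f\|_2$, this gives $\|f\|_2\le2\delta$. The same bound is trivial if $f=0$. By Bessel's inequality,
\[
(1-4\delta^2)n\le\sum_k\|\Pi\chi_k\|_2^2\le\dim\mathcal U\le m+1.
\]
Let $\delta$ decrease to $\epsilon$.
\end{proof}

\subsection{Complexity comparison}

Lemma 2(b) of \cite{neely}, whose proof is omitted there, asserts that a distribution on strategy vectors is an IR-CE if and only if the policy it generates is a CE. This would give a polynomial description of IR-CE, contrary to Theorem \ref{thm:small}.

The ``if'' direction is the one that fails. Take $h=1$, $M=[1]$, and $K=2$, so that actions are signs. Let $s_1$ be uniform on $\{-1,1\}^2$, and let player 2 play the product of its two entries. Given $\omega_1$, the two actions are independent and uniform, so the policy is a CE. However, a player 1 who is told all of $s_1$ can compute the action of player 2 and gain $1/2$.

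That these notions of equilibrium differ is known \cite{forges,fujii}. Theorem \ref{thm:small} adds that no other polynomial description can replace the one asserted, even with any fixed error below $1/2$. The CCE results and the algorithm of \cite{neely} do not use Lemma 2(b).

\section{Conclusions}

For three or more players with at least two actions each, this paper found the exact worst case number of virtual queues in a time average formulation of the fairest CCE or CE, under both average and max-min fairness. The number does not change when an error of $1/500$ is allowed. The polynomial count of \cite{neely} can thus be lowered by $\sum_i|\Omega_i|$, and in general by at most one more.

The converse concerns formulations that are fixed in advance and correct for every event distribution. It is not a memory bound for arbitrary algorithms, since one real register can store an entire history. It remains open whether randomly drawn formulations can use fewer queues, and whether the order of Theorem \ref{thm:lower} persists at constant error when there are only polynomially many event vectors.

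\section*{Appendix A --- The set-valued Borsuk--Ulam theorem}

The Borsuk--Ulam theorem states that a continuous odd map from $S^{n-1}$ to $\R^m$ has a zero if $m<n$ \cite{matousek}. The following extension is classical, and a proof is included for completeness.

\begin{lem}
Let $m<n$. Suppose $\Gamma$ assigns to each $x\in S^{n-1}$ a nonempty convex subset of $\R^m$, has a compact graph, and satisfies $\Gamma(-x)=-\Gamma(x)$. Then $0\in\Gamma(x)$ for some $x$.
\end{lem}

\begin{proof}
For each positive integer $j$, take a finite set $X_j=-X_j\subseteq S^{n-1}$ that comes within $1/j$ of every point of the sphere. For $x'\in X_j$, choose $\gamma_j(x')\in\Gamma(x')$ with $\gamma_j(-x')=-\gamma_j(x')$. The map
\[
f_j(x)=\sum_{x'\in X_j}\big[2/j-\|x-x'\|\big]_+\,\gamma_j(x')
\]
is continuous and odd, so it has a zero $x_j$. Pass to a subsequence with $x_j\to x$.

If $0\notin\Gamma(x)$, there is a vector $\lambda$ with $\lambda\cdot y>0$ for all $y\in\Gamma(x)$. Since the graph is compact, the same holds on $\Gamma(x')$ for all $x'$ near $x$. For large $j$, every point with positive weight in $f_j(x_j)$ is this near to $x$, and at least one weight is positive. Then $\lambda\cdot f_j(x_j)>0$, a contradiction.
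\end{proof}

\end{document}
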